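# Exact Agnostic Sample Compression for Regression with Near-Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample compression scheme summarizes a dataset by a few of its examples. For binary classes of VC dimension $d$, size $\tilde O(d^2)$ is now known to suffice (Cai et al., 2026). For agnostic regression with the absolute loss, the published schemes for general classes are approximate, and exact compression was posed as an open problem (Attias et al., 2024). We prove that every class of pseudo-dimension $d$ has an exact agnostic scheme of size $O(d^2\ln^3 d)$. The conjectured linear size remains open, but any smaller exponent would also improve the binary case. We also determine which convex losses of the residual admit exact schemes of bounded size.

**Keywords:** Sample compression, agnostic learning, regression, boosting.

## 1 Introduction

Sample compression (Littlestone and Warmuth, 1986) asks how much of a training sequence must be kept in order to rebuild a good predictor. For realizable binary classification, the rebuilt predictor must fit every example. Moran and Yehudayoff (2016) achieved size $2^{O(d)}$ for VC dimension $d$, and Cai et al. (2026) recently achieved $O(d^2\ln^2 d)$. Whether $O(d)$ suffices is the sample compression conjecture (Warmuth, 2003).

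In the agnostic setting the labels are arbitrary, and the rebuilt predictor must do as well as the best function in the class. Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ be nonempty and let $\Lambda\colon\mathbb R\times\mathcal Y\to[0,\infty)$ be a loss. For $S=((x_1,y_1),\dots,(x_n,y_n))$, write
$$\mathcal L_S(g)=\frac1n\sum_{i=1}^n\Lambda(g(x_i),y_i).$$
The $\ell_p$ loss is $\Lambda(v,y)=|v-y|^p$. For $\ell_\infty$, one sets $\mathcal L_S(g)=\max_i|g(x_i)-y_i|$.

**Definition 1 (Exact agnostic compression).** A scheme of size $k$ consists of maps $\kappa$ and $\rho$. For every $S$, the message $\kappa(S)$ is a sequence of entries of $S$ together with a bit string, of total length at most $k$, and the function $\rho(\kappa(S))\in\mathbb R^{\mathcal X}$ satisfies
$$\mathcal L_S\big(\rho(\kappa(S))\big)\le\inf_{f\in\mathcal F}\mathcal L_S(f).$$

As in Attias et al. (2025), the retained examples are ordered and may repeat. Forbidding this costs $O(k\ln k)$ further bits.

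For classification, the agnostic problem reduces to the realizable one by discarding the examples on which the best hypothesis errs (David et al., 2016). In regression, the best function may miss every label, so its values appear nowhere in the sample. For $\ell_p$ with $1<p<\infty$, bounded size is impossible even for constant functions (David et al., 2016; Attias et al., 2024).

For $\ell_1$, Attias et al. (2024) gave an exact scheme for linear functions. They asked whether every class has one whose size is its pseudo-dimension, a question that dates to the 2018 version of their paper. We know of no published exact scheme for general classes whose size is even independent of $n$. We prove a near-quadratic bound.

**Theorem 2 (Special case of Theorem 5).** Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ have pseudo-dimension at most $d$, where $d\ge2$. Then $\mathcal F$ has an exact agnostic compression scheme for the $\ell_1$ loss of size
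$$O(d^2\ln^3 d).$$
The same holds for $\ell_\infty$ and for $\ell_p$ with $0<p<1$.

The constant is universal, and neither the functions nor the labels need to be bounded. The full statement also covers the quantile, hinge and $\varepsilon$-insensitive losses.

Theorem 2 does not reach size $O(d)$. Realizable binary classification is a special case of $\ell_1$ regression, so that bound would prove the sample compression conjecture. Our bound is within one logarithm of that of Cai et al. (2026), and we know of no binary bound with a smaller exponent.

Two further results complement the theorem. For $[0,1]$-valued classes and labels in $\{0,1\}$, the optimal size equals the optimal binary size up to a constant factor (Corollary 9). Among convex losses of the residual, bounded size is possible exactly for those with finitely many affine pieces (Proposition 10).

## 2 Related works

Our starting point is the agnostic booster of da Cunha, Høgsgaard and Paudice (2026). In their analysis, an unknown near-optimal hypothesis defines a hidden realizable problem. Their algorithm runs a weak learner on every small subsample, so that a solution to the hidden problem is among the votes it generates, and then selects by empirical loss. We follow this plan. They shorten the vote using the dual VC dimension, as do Moran and Yehudayoff (2016). That dimension can be exponential in $d$, and most of our work goes into replacing this step.

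Hanneke et al. (2019) and Attias et al. (2024) use median boosting to obtain approximate schemes for real-valued classes, with sizes that depend on the accuracy and on a dual dimension. Zhang et al. (2026) obtain approximate schemes for the squared loss of size near-linear in the fat-shattering dimension. Attias et al. (2025) turn any binary scheme into an $\varepsilon$-approximate agnostic regression scheme, at the cost of a factor $\ln(1/\varepsilon)$. They record the exact $\ell_1$ problem as open.

For binary classes, our Lemma 6 yields a near-quadratic scheme. That conclusion belongs to Cai et al. (2026), and we claim no novelty for it or for any step shared with their proof. We prove the lemma in full because its targets are real intervals that the decoder cannot see.

Several tools come from elsewhere. Lemma 13 is a weak form of the theorem on approximately stable committees of Jiang et al. (2020), and uses the stable lotteries of Cheng et al. (2020). Lemma 11 uses maximal lotteries (Fishburn, 1984), and its second alternative is in the spirit of honest definitions (Chernikov and Simon, 2013). Fixing a few coordinates to make an event spread, as in Lemma 12, is a device used by Göös et al. (2016) and Alweiss et al. (2021). The final weights in Lemma 6 come from the weighted majority algorithm (Littlestone and Warmuth, 1994).

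## 3 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\overline{\mathbb R}=[-\infty,\infty]$, and let $\Delta(E)$ be the set of distributions on a finite set $E$. We set $\operatorname{sgn}(0)=0$. For $u\in(0,1]$, the *$u$-quantile* of a finitely supported random variable $\mathbf v$ is the least $v$ with $\mathbb P[\mathbf v\le v]\ge u$. It is a value of $\mathbf v$ and satisfies $\mathbb P[\mathbf v<v]<u$.

The pseudo-dimension $\operatorname{Pdim}(\mathcal G)$ of $\mathcal G\subseteq\overline{\mathbb R}^{\mathcal X}$ is the VC dimension of the sets $\{(x,t)\in\mathcal X\times\mathbb R:g(x)>t\}$, $g\in\mathcal G$. A *ray condition* compares $g(x)$, at a fixed $x$, with a fixed number, using one of $<,\le,>,\ge$. We use three standard facts.

- **(F1)** If $\operatorname{Pdim}(\mathcal G)\le D$, then $\mathcal G$ shatters no $D+1$ ray conditions. By the Sauer–Shelah lemma, it realizes at most $(s+1)^D$ patterns on $s$ conditions, and at most $(\mathrm e s/D)^D$ when $s\ge D$.
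- **(F2)** The pseudo-dimension does not increase under negation, under applying a nondecreasing map at each $x$, or under passing to the pointwise closure $\operatorname{cl}(\mathcal G)$, which is compact. Taking maxima of a constant number of functions increases it by at most a constant factor.
- **(F3)** For a set family of VC dimension at most $D$, the expected largest gap between probabilities and frequencies in $m$ i.i.d. draws is $O(\sqrt{D/m})$. Moreover, some $O((D/\varepsilon)\ln(2/\varepsilon))$ points hit every set of probability at least $\varepsilon$ (Haussler and Welzl, 1987).

The claims about rays and closures hold because a shattered set has finitely many witnesses, so its thresholds can be moved to make all comparisons strict.

**Definition 3 (Decoder).** A *$k$-decoder over $\mathcal Z$* maps $\mathcal Z^k\times\{0,1\}^k$ to functions on $\mathcal X$. A function is *decodable from* a sequence $S$ over $\mathcal Z$ if it is the image of $k$ entries of $S$ and some bit string.

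Descriptions can be padded and concatenated at a constant-factor cost. The decoder for a later part may depend on what was decoded earlier.

**Definition 4 (Knots).** A loss has *$c$ knots*, where $c\ge1$, if each label $y$ has $c$ associated real numbers such that $\Lambda(\cdot,y)$ is concave on each closed interval, bounded or not, into which they divide $\mathbb R$.

For $0<p\le1$, the $\ell_p$ loss has the single knot $y$.

## 4 Algorithm and Overview of Analysis

The compressor tries every short description and keeps the best.

> **Algorithm 1: Exact agnostic compression**
>
> **Input:** A training sequence $S$.
>
> 1. For every description formed from $k$ entries of $S$ and $k$ bits:
>    - Decode a lower bracket $f^-$ and an upper bracket $f^+$ (Lemma 7).
>    - Decode a function $g\colon\mathcal X\to[0,1]$ (Lemma 8).
>    - Form the predictor $f^-+(f^+-f^-)g$.
> 2. Return a description whose predictor minimizes $\mathcal L_S$.

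Infinite brackets are handled in Appendix A. The candidates form a finite set, so it suffices to show that every $f\in\mathcal F$ is matched by one of them. We sketch the argument for $\ell_1$.

**Making the loss affine.** We seek brackets $f^-\le f\le f^+$ on the sample with no label strictly between them. For $f^+$, this is a hidden realizable problem: whenever $y_i\ge f(x_i)$, the prediction must land in $[f(x_i),y_i]$. A weak learner can solve it without seeing $f$. It treats its sample points as voters who prefer large values, and it outputs the maximum of a small stable committee of functions.

**Boosting with few examples.** We maintain a distribution over hypotheses that is mostly correct at every point. Either a small perturbation increases the entropy of its pattern on a few more thresholds, or most hypotheses are nearly determined by few thresholds. By (F1), the first case occurs only $O(d\ln d)$ times. This leaves $O(d^2\ln^2d)$ thresholds to transmit.

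These thresholds are real numbers that do not appear in the sample. Naming each by its own run of the weak learner would cost $\tilde O(d^3)$ examples. We therefore make the argument tolerate small errors in quantile, and show that such an approximate threshold costs only $O(\ln d)$ examples beyond a few shared tables.

**Removing the rounding error.** Between the brackets the loss is affine, so a random decodable function with the right mean suffices. A binary scheme of size $k$ describes the rescaled target to precision $2^{-j}$ with $k$ points and $O(kj)$ bits. If the sample contains many points that the decoder can distinguish at that precision, the choice of $O(k)$ points can carry those bits. If it contains few, the $j$-th binary digit of the target is constant on a few cells. All such digits can be reproduced in expectation by changing the prediction on one random cell.

## 5 Conclusion

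Exact agnostic compression for the absolute loss is possible with size near-quadratic in the pseudo-dimension. The scheme is improper, and we make no claim about its running time. It remains open whether an arbitrary binary scheme can be converted at constant-factor cost. Lemma 8 does this for the affine part, so only the construction of the brackets is in question.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- I. Attias, S. Hanneke, A. Kontorovich, M. Sadigurschi. Agnostic sample compression schemes for regression. *ICML*, 2024. arXiv:1810.01864.
- I. Attias, S. Hanneke, A. Ramaswami. Sample compression scheme reductions. *ALT*, 2025. arXiv:2410.13012.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
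- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *ACM TEAC*, 2020.
- A. Chernikov, P. Simon. Externally definable sets and dependent pairs. *Israel J. Math.*, 2013.
- A. da Cunha, M. Møller Høgsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
- O. David, S. Moran, A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.
- P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. *STOC*, 2020.
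- N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.*, 1994.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
- M. K. Warmuth. Compressing to VC dimension many points. *COLT*, 2003.
- G. Zhang, Z. Yang, X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.

## Appendix A. Formal proof of Theorem 2

We prove the following more general statement.

**Theorem 5.** Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ be nonempty with $\operatorname{Pdim}(\mathcal F)\le d$, where $d\ge2$. For every loss with $c$ knots, $\mathcal F$ has an exact agnostic scheme of size $O(d^2\ln^3(d)\ln(c+1))$. For $\ell_\infty$, it has one of size $O(d^2\ln^3d)$.

The proof uses three lemmas, proved in Appendix C. The first boosts a weak learner towards intervals that the decoder does not know.

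**Lemma 6 (Hidden intervals).** Let $\mathcal Z$ be a set of examples, each carrying a point of $\mathcal X$. Let $\mathcal G\subseteq\overline{\mathbb R}^{\mathcal X}$, let $\mathcal W\colon\mathcal Z^m\to\mathcal G$ be symmetric in its arguments, and let $D\ge\max\{2,m,\operatorname{Pdim}(\mathcal G)\}$. There is an $O(D^2\ln^3D)$-decoder over $\mathcal Z$ with the following property.

Let $z_1,\dots,z_n\in\mathcal Z$ carry the points $x_1,\dots,x_n$, and let $I_1,\dots,I_n\subseteq\overline{\mathbb R}$ be intervals. Write $\mathcal W_A=\mathcal W(z_{A_1},\dots,z_{A_m})$ for $A\in[n]^m$. Suppose that
$$\mathbb P_{\mathbf A\sim q^m,\ \mathbf i\sim q}\big[\mathcal W_{\mathbf A}(x_{\mathbf i})\notin I_{\mathbf i}\big]\le\tfrac1{16}\qquad\text{for all }q\in\Delta([n]).\tag{1}$$
Then some $v$ decodable from $(z_1,\dots,z_n)$ has $v(x_i)\in I_i$ for all $i$.

The second produces the brackets.

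**Lemma 7 (Brackets).** For $\mathcal F$ as in Theorem 5, there is an $O(d^2\ln^3d)$-decoder over $\mathcal X\times\overline{\mathbb R}$ with the following property. If $f\in\mathcal F$ and $f(x_i)\le b_i$ for all $i\in[n]$, then some $f^+$ decodable from $((x_i,b_i))_{i\in[n]}$ satisfies $f(x_i)\le f^+(x_i)\le b_i$ for all $i$.

The third reproduces a function in expectation from unlabeled points.

**Lemma 8 (Unbiased decoding).** Suppose every binary class of VC dimension at most $d$ has a $k$-decoder such that each realizable sample is fitted by a function decodable from it. Let $\mathcal G\subseteq[0,1]^{\mathcal X}$ have $\operatorname{Pdim}(\mathcal G)\le d$. Then there is an $O(k)$-decoder over $\mathcal X$, with outputs in $[0,1]^{\mathcal X}$, with the following property. For every finite nonempty $A\subseteq\mathcal X$ and every $g\in\mathcal G$, some random function $\mathbf g$ decodable from $A$ has $\mathbb E[\mathbf g(x)]=g(x)$ for all $x\in A$.

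The hypothesis of Lemma 8 holds with $k=O(d^2\ln^3d)$. This follows from Cai et al. (2026), or from Lemma 7 with $b_i=f(x_i)$.

**Proof of Theorem 5.** Consider first a loss with $c$ knots. Fix $S$ and $f\in\mathcal F$.

*Constructing the brackets.* Let $b_i$ be the least knot of $y_i$ that is at least $f(x_i)$, or $+\infty$ if there is none. Let $a_i$ be the greatest knot that is at most $f(x_i)$, or $-\infty$. Then $\Lambda(\cdot,y_i)$ is concave on $[a_i,b_i]\cap\mathbb R$. Each of $a_i,b_i$ is determined by $y_i$ and $\lceil\log_2(c+1)\rceil$ bits. Lemma 7, applied to $\mathcal F$ and to $-\mathcal F$, gives decodable functions with
$$a_i\le f^-(x_i)\le f(x_i)\le f^+(x_i)\le b_i\qquad(i\in[n]).$$

*Rescaling.* Let $\mathcal X_0=\{x:-\infty<f^-(x)<f^+(x)<\infty\}$. For $h\in\mathcal F$, define $\tilde h$ on $\mathcal X_0$ by clipping $(h-f^-)/(f^+-f^-)$ to $[0,1]$, and set $\tilde h=0$ elsewhere. The class of all $\tilde h$ is determined by the brackets and has pseudo-dimension at most $d$, by (F2). Lemma 8 gives a random decodable $\mathbf g$ with $\mathbb E[\mathbf g(x_i)]=\tilde f(x_i)$ for all $i$.

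Define $\mathbf v=f^-+(f^+-f^-)\mathbf g$ on $\mathcal X_0$. Elsewhere, let $\mathbf v(x)$ be the first finite value among $f^-(x)$, $f^+(x)$ and $0$.

*Comparing the losses.* We claim that $\mathbb E[\Lambda(\mathbf v(x_i),y_i)]\le\Lambda(f(x_i),y_i)$ for every $i$.

- If $x_i\in\mathcal X_0$, then $\mathbf v(x_i)$ lies in $[a_i,b_i]$ and has mean $f(x_i)$. Jensen's inequality gives the claim.
- If $f^-(x_i)=f^+(x_i)$, then $\mathbf v(x_i)=f(x_i)$.
- If $f^+(x_i)=\infty$, then $b_i=\infty$ and $a_i$ is finite. A nonnegative concave function on $[a_i,\infty)$ is nondecreasing, and $\mathbf v(x_i)=f^-(x_i)\in[a_i,f(x_i)]$. The case $f^-(x_i)=-\infty$ is symmetric.

Hence some realization $v$ of $\mathbf v$ has $\mathcal L_S(v)\le\mathcal L_S(f)$. Its description has the stated size, and the decoder depends on neither $f$ nor $S$. Only finitely many functions are decodable from $S$, so the best of them has loss at most $\inf_f\mathcal L_S(f)$.

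*The $\ell_\infty$ loss.* Let $r^*=\inf_f\mathcal L_S(f)$ and $I_i=[y_i-r^*,y_i+r^*]$. Let $\mathcal W$ return a member of $\operatorname{cl}(\mathcal F)$ that minimizes the largest error on its input multiset. A minimizer exists by compactness, and its error on that multiset is at most $r^*$. By (F1) and (F3), applied to both ends of the intervals, (1) holds for some $m=O(d)$. Apply Lemma 6 and replace infinite outputs by $0$. ∎

## Appendix B. Auxiliary results

Let $B(d)$ be the least size that suffices for realizable compression of every binary class of VC dimension at most $d$.

**Corollary 9.** Consider $[0,1]$-valued classes of pseudo-dimension at most $d$ and samples with labels in $\{0,1\}$. The least size that always suffices for exact agnostic $\ell_1$ compression is $\Theta(B(d))$.

**Proof.** Realizable binary samples are a special case, which gives the lower bound. For $y\in\{0,1\}$, the map $v\mapsto|v-y|$ is affine on $[0,1]$. By Lemma 8, every $f$ is therefore matched by one of the finitely many functions decodable with size $O(B(d))$. ∎

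The next statement extends the impossibility results of David et al. (2016) and Attias et al. (2024) to a characterization.

**Proposition 10.** Let $\varphi\colon\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$. Consider the loss $\varphi(v-y)$ with labels in $[0,1]$. Every $[0,1]$-valued class of finite pseudo-dimension has an exact agnostic scheme of bounded size if and only if $\varphi$ consists of finitely many affine pieces on $[-1,1]$.

**Proof.** For sufficiency, extend the two outer pieces affinely, apply Theorem 5, and clip the output to $[0,1]$.

For necessity, take all constants in $[0,1]$ on a one-point domain, and samples with labels $0$ and $1$. A scheme of bounded size has a finite set $P$ of outputs on these samples, which we may clip to $[0,1]$. For every rational $s\in(0,1)$, the set $P$ contains a minimizer over $[0,1]$ of
$$\Phi_s(v)=(1-s)\varphi(v)+s\varphi(v-1).$$
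By continuity, this holds for all $s\in(0,1)$.

Every $v\in(0,1)$ minimizes some $\Phi_s$, because $\varphi$ has a positive subgradient at $v$ and a negative one at $v-1$. This $\Phi_s$ is constant between $v$ and a point of $P$, so both of its convex summands are affine there. Thus, if $(a,b)$ is a component of $(0,1)\setminus P$ and $v\in(a,b)$, both summands are affine on $[a,v]$ or both are affine on $[v,b]$. Each therefore has at most two pieces on $[a,b]$. ∎

## Appendix C. Deferred proofs

### C.1 Two tools for Lemma 6

Let $U$ and $E$ be finite sets. For each $e\in E$, let $\operatorname{dist}_e\colon U\times U\to[0,1]$ vanish on the diagonal. For $p\in\Delta(E)$, put $\operatorname{dist}_p=\sum_ep_e\operatorname{dist}_e$.

**Lemma 11 (Move or isolate).** Let $\alpha\in\Delta(U)$ and $\eta,\delta\in(0,1)$. For each $h\in U$, let $C_h\subseteq U$ contain $h$. At least one of the following holds.

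**(a)** There are $p\in\Delta(E)$ and a random pair $(\mathbf h,\mathbf g)$, with $\mathbf h\sim\alpha$ and $\mathbf g\in C_{\mathbf h}$, such that
$$\mathbb P[\operatorname{dist}_p(\mathbf g,\mathbf h)\ge\eta/2]\ge\delta\quad\text{and}\quad\mathbb E[\operatorname{dist}_e(\mathbf g,\mathbf h)]\le\eta\ \text{ for all }e.$$

**(b)** There is $p^*\in\Delta(E)$ such that, for all $e$,
$$\mathbb P_{\mathbf h\sim\alpha}\big[\exists g\in C_{\mathbf h}:\ \operatorname{dist}_{p^*}(g,\mathbf h)<\eta\le\operatorname{dist}_e(g,\mathbf h)\big]\le26\delta.$$

**Proof.** Suppose (a) fails. Put $V_h(p)=\{g\in C_h:\operatorname{dist}_p(g,h)<\eta\}$. We first show that for any $p_1,p_2\in\Delta(E)$ there is a distribution $p_1\wedge p_2$ with
$$\mathbb P_{\mathbf h}\big[V_{\mathbf h}(p_1\wedge p_2)\subseteq V_{\mathbf h}(p_1)\cap V_{\mathbf h}(p_2)\big]\ge1-\delta.\tag{2}$$

Assume not, and let $p=(p_1+p_2)/2$. Let $\Pi$ be the polytope of laws of pairs with $\mathbf h\sim\alpha$, $\mathbf g\in C_{\mathbf h}$ and $\mathbb P[\operatorname{dist}_p(\mathbf g,\mathbf h)\ge\eta/2]\ge\delta$. Fix any $p'$. With probability more than $\delta$, some $g\in V_{\mathbf h}(p')$ lies outside $V_{\mathbf h}(p_1)\cap V_{\mathbf h}(p_2)$, and so has $\operatorname{dist}_p(g,\mathbf h)\ge\eta/2$. Let $\mathbf g$ be such a $g$ when one exists, and let $\mathbf g=\mathbf h$ otherwise. This law lies in $\Pi$ and has $\mathbb E[\operatorname{dist}_{p'}(\mathbf g,\mathbf h)]\le\eta$. By the minimax theorem, one law in $\Pi$ works for all $p'$. That is alternative (a), so (2) holds.

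Give the subsets of $U$ distinct ranks that increase under strict inclusion. Define
$$M(p',p)=\mathbb E_{\mathbf h}\big[\operatorname{sgn}\big(\operatorname{rank}V_{\mathbf h}(p)-\operatorname{rank}V_{\mathbf h}(p')\big)\big].$$
This game is antisymmetric and has finitely many distinct strategies. Hence there is a random $\mathbf p$ with $\mathbb E[M(p',\mathbf p)]\le0$ for all $p'$.

Let $\mathbf p_0,\mathbf p_1,\mathbf p_2$ be independent copies of $\mathbf p$, independent of $\mathbf h$, and let $r_j=\operatorname{rank}V_{\mathbf h}(\mathbf p_j)$. By (2) and $\mathbb E[\operatorname{sgn}(r_0-r_1)]=0$,
$$0\ge\mathbb E[M(\mathbf p_1\wedge\mathbf p_2,\mathbf p_0)]\ge\mathbb E\big[\operatorname{sgn}(r_0-\min\{r_1,r_2\})-\operatorname{sgn}(r_0-r_1)\big]-2\delta.$$
The difference of signs is nonnegative, and it is at least $1$ when $r_2\le r_0\le r_1$ and $r_2<r_1$. By exchangeability, this event has probability at least $\mathbb P[r_1\ne r_2]/6$. So $\mathbb P[r_1\ne r_2]\le12\delta$, and we can fix $p^*$ with
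$$\mathbb P[V_{\mathbf h}(\mathbf p)\ne V_{\mathbf h}(p^*)]\le12\delta.$$

Fix $e$, regarded as a point mass, and let $p'=p^*\wedge e$. Outside an event of probability $13\delta$, we have both $V_{\mathbf h}(\mathbf p)=V_{\mathbf h}(p^*)$ and $V_{\mathbf h}(p')\subseteq V_{\mathbf h}(p^*)\cap V_{\mathbf h}(e)$. The sign in $M(p',\mathbf p)$ is then nonnegative, and it equals $1$ if $V_{\mathbf h}(p^*)\not\subseteq V_{\mathbf h}(e)$. Therefore
$$0\ge\mathbb E[M(p',\mathbf p)]\ge\mathbb P[V_{\mathbf h}(p^*)\not\subseteq V_{\mathbf h}(e)]-26\delta,$$
which is (b). ∎

The second tool names approximate thresholds. A *table* is an $m\times10m$ array with entries in $[n]$. A *core* is a sequence $c$ over $[n]$ of length $|c|\le m$. A *random completion* of $c$ from a table appends one uniformly chosen entry from each of its first $m-|c|$ rows.

**Lemma 12 (Naming).** Let $q\in\Delta([n])$, $\gamma\in(0,1)$ and $N=\lceil2/\gamma\rceil$. For $a\in[K]$, let $\phi_a\colon[n]^m\to\overline{\mathbb R}$ be symmetric, and let $V_a$ be an interval with $\mathbb P_{\mathbf A\sim q^m}[\phi_a(\mathbf A)\in V_a]\ge\gamma$. Then there are $1+\lceil\log_2K\rceil$ tables with the following property. For each $a$, one can choose one of these tables, a core of length at most $\log_2(1/\gamma)$, and $j\in[N]$ so that the $(j/N)$-quantile of $\phi_a$ on a random completion lies in $V_a$.

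**Proof.** Fix $a$. Let $P(c)$ be the probability that $\phi_a\in V_a$ when $c$ is extended to length $m$ by i.i.d. draws from $q$. Choose $c$ to maximize $2^{-|c|}P(c)$. Then $P(c)\ge2^{|c|}\gamma$, so $|c|\le\log_2(1/\gamma)$. Also, $P(cc')\le2^{|c'|}P(c)$ for every extension $cc'$.

Fill a table with i.i.d. draws from $q$, and let $\mathbf X$ be the fraction of completions on which $\phi_a\in V_a$. Then $\mathbb E[\mathbf X]=P(c)$. Consider two completions that use the same column in exactly $s$ rows. By the symmetry of $\phi_a$, both succeed with probability
$$\mathbb E_{\mathbf c'\sim q^s}[P(c\mathbf c')^2]\le2^sP(c)^2.$$
Two independent random completions use the same column in each row independently with probability $1/(10m)$. Hence
$$\mathbb E[\mathbf X^2]\le\big(1+\tfrac1{10m}\big)^mP(c)^2\le\tfrac98P(c)^2.$$
By Chebyshev's inequality, $\mathbf X\ge P(c)/2\ge\gamma/2$ with probability at least $1/2$.

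By a union bound, some $1+\lceil\log_2K\rceil$ tables contain such a table for every $a$. An interval of probability at least $1/N$ contains a $(j/N)$-quantile for some $j\in[N]$. ∎

### C.2 Proof of Lemma 6

For a sufficiently large universal constant $C$, set
$$R=\lceil CD\ln D\rceil,\qquad\delta=\frac1{500},\qquad\eta=\frac1{100R},\qquad t=\frac2\eta,\qquad J=\frac{20Rt}{\eta\delta}.$$
Both $t$ and $J$ are integers, and $\ln J=O(\ln D)$.

**Finding one distribution that serves all points.** Let $\varepsilon_i(q)=\mathbb P_{\mathbf A\sim q^m}[\mathcal W_{\mathbf A}(x_i)\notin I_i]$, which is continuous in $q$. Kakutani's theorem, applied to $q\mapsto\Delta(\arg\max_i\varepsilon_i(q))$, gives a $q$ supported on its own maximizers. By (1),
$$\max_i\varepsilon_i(q)=\sum_iq_i\varepsilon_i(q)\le\tfrac1{16}.$$
Fix this $q$, and let $\mathbf G=\mathcal W_{\mathbf A}$ with $\mathbf A\sim q^m$.

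**Defining tests and heights.** A *test* is a pair $e=(i,\sigma)$ in $E=[n]\times\{\pm1\}$. Write $e(g)=\sigma g(x_i)$. For $j\in[J]$, let $\tau_{e,j}$ be the $\big(\frac18-\frac{j-1}{16J}\big)$-quantile of $e(\mathbf G)$. These numbers are nonincreasing in $j$, and
$$\mathbb P[e(\mathbf G)<\tau_{e,1}]\le\tfrac18,\qquad\mathbb P\big[\tau_{e,j+1}\le e(\mathbf G)\le\tau_{e,j}\big]\ge\tfrac1{16J}\quad(1\le j<J).\tag{3}$$

Say that $g$ *fails* $e$ if $e(g)<\tau_{e,J}$. A function that fails no test lies in every $I_i$. Indeed, suppose $g(x_i)$ is below $I_i$ and $g$ does not fail $e=(i,+1)$. Then $\tau_{e,J}$ is below $I_i$. Since $\mathbb P[\mathbf G(x_i)\le\tau_{e,J}]>1/16$, this contradicts the choice of $q$. The other side is symmetric.

The *height vector* of $g\in\mathcal G$ has $e$-th coordinate $|\{j\in[J]:e(g)<\tau_{e,j}\}|$. This coordinate is at least $j$ exactly when $e(g)<\tau_{e,j}$, and it equals $J$ exactly when $g$ fails $e$. Let $U$ be the finite set of height vectors. For $g,h\in U$, put $\operatorname{dist}_e(g,h)=|g_e-h_e|/J$.

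A *cut* is a pair $(e,j)\in E\times[J]$. Let $Z$ be a list of cuts.

- The *pattern* of $h\in U$ on $Z$ is $(\mathbf 1[h_e\ge j])_{(e,j)\in Z}$. By (F1), there are at most $(|Z|+1)^D$ patterns.
- The vector $h$ is *$w$-clear* for $Z$ if each $(e,j)\in Z$ has $h_e\ge j+w$ or $h_e<j-w$.

**Increasing the entropy.** For $r=0,1,\dots$, we construct a list $Z_r$ of $rt$ cuts and a law $\alpha_r\in\Delta(U)$ such that $\mathbf h\sim\alpha_r$ satisfies the following.

1. $\mathbb E[\mathbf h_e/J]\le1/8+r\eta$ for all $e$.
2. With probability at least $1-r\eta$, $\mathbf h$ is $(R-r)$-clear for $Z_r$.
3. The pattern of $\mathbf h$ on $Z_r$ has entropy at least $r\delta/4$, in nats.

For $r=0$, take the empty list and the law of the height vector of $\mathbf G$. Property 1 follows from (3).

Given stage $r<R$, put $w=R-r$. If $h$ is $w$-clear for $Z_r$, let $C_h$ consist of the $(w-1)$-clear vectors with the same pattern on $Z_r$. Otherwise, let $C_h=\{h\}$. Apply Lemma 11, and stop if (b) holds.

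If we do not stop, take $p$ and $(\mathbf h,\mathbf g)$ from (a). Let $\mathbf h'$ equal $\mathbf h$ or $\mathbf g$ according to an independent fair coin, and let $\alpha_{r+1}$ be its law. Property 1 is preserved because $\mathbb E[\operatorname{dist}_e(\mathbf g,\mathbf h)]\le\eta$.

Draw $t$ new cuts independently, with $e\sim p$ and $j$ uniform in $[J]$. Given these cuts, let $Y$ be the probability that $\mathbf g$ and $\mathbf h$ have different patterns on them. Let $Y'$ be the probability that $\mathbf h'$ is not $R$-clear for them. A single random cut distinguishes $g$ from $h$ with probability $\operatorname{dist}_p(g,h)$. A fixed vector is not $R$-clear for it with probability at most $2R/J$. Hence
$$\mathbb E[Y]\ge\delta\big(1-(1-\eta/2)^t\big)\ge0.6\,\delta,\qquad\mathbb E[Y']\le2Rt/J=\eta\delta/10.$$
Some choice of cuts therefore has $Y-Y'/\eta\ge\delta/2$. For this choice, $Y\ge\delta/2$ and $Y'\le\eta$. Append these cuts to $Z_r$ to obtain $Z_{r+1}$. Property 2 follows from $Y'\le\eta$ and the definition of $C_h$.

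For Property 3, note that $\mathbf h$, $\mathbf g$ and $\mathbf h'$ have the same pattern on $Z_r$. Condition on this pattern, and let $y$ be the conditional probability that $\mathbf g$ and $\mathbf h$ differ on the new cuts. Then $\mathbf h'$ takes any fixed pattern on the new cuts with probability at most $1-y/2$. The conditional entropy of its new pattern is thus at least $-\ln(1-y/2)\ge y/2$. By the chain rule, the total entropy increases by at least $Y/2\ge\delta/4$.

Reaching stage $R$ would give $R\delta/4\le D\ln(200R^2+1)$, which is false for large $C$. So we stop at some $r<R$, with $w\ge1$ and a distribution $p^*$ as in (b).

**Choosing the thresholds.** Say that a pair $(e,j)\in E\times\mathbb Z$ *splits* $g,h\in U$ if $j$ lies strictly between $g_e$ and $h_e$. We form a set $\mathcal N$ of pairs in two parts.

First, for each $(e,j)\in Z_r$, include $(e,j+w-1)$ and $(e,j-w)$. Suppose $h$ is $w$-clear and none of these pairs splits $g,h$. Then $h_e\ge j+w$ forces $g_e\ge j+w-1$, and $h_e<j-w$ forces $g_e<j-w+1$. Hence $g\in C_h$.

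Second, suppose $\operatorname{dist}_{p^*}(g,h)\ge\eta$. A random cut with $e\sim p^*$ and uniform $j$ splits $g,h$ with probability at least $\eta-1/J\ge\eta/2$. Which of $s$ given cuts split $g,h$ is determined by the patterns of $g$ and $h$ on at most $2s$ cuts. By (F1), the sets of splitting cuts therefore form a family of VC dimension $O(D)$. By (F3), some $O((D/\eta)\ln(1/\eta))$ cuts split every such pair $g,h$. Include them in $\mathcal N$.

Discard all pairs with $j\notin[J-1]$, since they split nothing. Then $|\mathcal N|=O(D^2\ln^2D)$.

Now let $h\mapsto g(h)\in U$ be any map such that no member of $\mathcal N$ splits $g(h),h$. Fix $e$ and draw $\mathbf h\sim\alpha_r$. By Property 2 and (b), we have $\operatorname{dist}_e(g(\mathbf h),\mathbf h)<\eta$ except with probability $R\eta+26\delta$. Together with Property 1, this gives
$$\mathbb P[g(\mathbf h)_e=J]\le\mathbb E[g(\mathbf h)_e/J]\le\tfrac18+2R\eta+\eta+26\delta\le\tfrac14.\tag{4}$$

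**Describing a pool of functions.** For each $(e,j)\in\mathcal N$, consider the symmetric function $A\mapsto e(\mathcal W_A)$ and the interval $[\tau_{e,j+1},\tau_{e,j}]$. By (3), Lemma 12 applies with $\gamma=1/(16J)$.

Transmit the examples in its tables, of which there are $O(D^2\ln D)$. For each $((i,\sigma),j)\in\mathcal N$, also transmit $z_i$, $\sigma$, the examples in the core, and the indices of the table and the quantile. This costs $O(\ln D)$ examples and bits per pair. From these data, the decoder computes numbers $v_{e,j}\in[\tau_{e,j+1},\tau_{e,j}]$.

The conditions $e(g)<v_{e,j}$ partition $\mathcal G$ into at most $(|\mathcal N|+1)^D$ atoms. The decoder picks one function from each atom by a fixed rule. Call the resulting pool $\mathcal P$, and note that $\ln|\mathcal P|=O(D\ln D)$.

A function of height greater than $j$ at $e$ has $e(g)<\tau_{e,j+1}\le v_{e,j}$. A function of height less than $j$ has $e(g)\ge\tau_{e,j}\ge v_{e,j}$. So no member of $\mathcal N$ splits the height vectors of two functions in the same atom. For each $h\in U$, choose a function with height vector $h$ and pass to the representative of its atom. By (4), this turns $\alpha_r$ into a distribution on $\mathcal P$ that fails each test with probability at most $1/4$.

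**Describing the weights.** Maintain a list of tests, initially empty and with repetitions allowed. Give $g\in\mathcal P$ weight $2^{-s}$ if it fails $s$ listed tests. Let $v$ be the pointwise weighted median of $\mathcal P$, with ties resolved by a fixed rule. While $v$ fails some test, append that test.

At least half of the weight fails each appended test. After $T$ steps, the total weight is therefore at most $|\mathcal P|(3/4)^T$. Averaging over the distribution just found shows that some member of $\mathcal P$ fails at most $T/4$ listed tests. Hence
$$2^{-T/4}\le|\mathcal P|(3/4)^T,$$
so $T\le9\ln|\mathcal P|$. The process thus ends with a function $v$ that fails no test.

Each $\tau_{e,J}$ equals $e(\mathcal W_A)$ for some $A\in[n]^m$. A listed test is therefore described exactly by $m+1$ examples and a sign, and the whole list costs $O(D^2\ln D)$. The complete description of $v$ has size $O(D^2\ln^3D)$. ∎

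### C.3 Proof of Lemma 7

We include a short proof of the committee statement that we need.

**Lemma 13 (cf. Jiang et al., 2020).** Every nonempty compact $K\subseteq\overline{\mathbb R}^m$ has $762$ elements, not necessarily distinct, whose coordinatewise maximum $u$ satisfies $|\{a:f_a>u_a\}|\le m/32$ for all $f\in K$.

**Proof.** Let $K$ first be finite. In any coordinate, one draw from a distribution on $K$ strictly exceeds $127$ further independent draws with probability at most $1/128$. By the minimax theorem, there is a random $127$-tuple whose maximum $\mathbf u$ satisfies $\mathbb E|\{a:f_a>\mathbf u_a\}|\le m/128$ for all $f\in K$.

Let $t_a$ be a median of $\mathbf u_a$. Then each $f\in K$ has $f_a>t_a$ in at most $m/64$ coordinates. The maximum of six independent copies of $\mathbf u$ is below $t_a$ with probability at most $1/64$. Some outcome is therefore below $t_a$ in at most $m/64$ coordinates, and its $6\cdot127=762$ elements suffice.

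For compact $K$, the tuples that work for a given $f$ form a closed subset of $K^{762}$. By the finite case, these sets have the finite intersection property. ∎

**Proof of Lemma 7.** Let $\mathcal G$ consist of the maxima of $762$ members of $\operatorname{cl}(\mathcal F)$. By (F2), $\operatorname{Pdim}(\mathcal G)=O(d)$.

Given a multiset of $m$ pairs $(x,b)$, consider the compact set of $h\in\operatorname{cl}(\mathcal F)$ with $h(x)\le b$ for all these pairs. Apply Lemma 13 to its projection onto the $m$ points, and let $\mathcal W$ return the maximum of the resulting functions. If the set is empty, return a fixed member of $\mathcal G$.

Take $I_i=[f(x_i),b_i]$. On every subsample, $f$ belongs to the compact set above. So the output of $\mathcal W$ exceeds $b_i$ on none of its input, and it is below $f(x_i)$ on at most a $1/32$ fraction.

For this fixed $f$, the families $\{i:g(x_i)>b_i\}$ and $\{i:g(x_i)<f(x_i)\}$, indexed by $g\in\mathcal G$, have VC dimension $O(d)$ by (F1). By (F3), some $m=O(d)$ makes the expected largest deviation of each family at most $1/64$, for every $q$. The left side of (1) is then at most $1/32+2/64=1/16$. Lemma 6 completes the proof. ∎

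### C.4 Proof of Lemma 8

**Rounding towards the endpoints.** For $j\ge1$, let $V_j=\{0,2^{-j},\dots,1\}$. Let $Q_j(v)$ round $v$ down to $V_j$ if $v<1/2$, and up otherwise. Let $s(v)=1$ if $v<1/2$, and $s(v)=-1$ otherwise. The map $Q_j$ is nondecreasing and preserves $s$. If $\beta_j(v)\in\{0,1\}$ is the parity of $2^jQ_j(v)$, then $Q_j-Q_{j-1}=2^{-j}s\beta_j$ for $j\ge2$. Hence, for $L\ge1$,
$$v=Q_L(v)+s(v)\sum_{j>L}2^{-j}\beta_j(v).\tag{5}$$

The binary functions $(x,v)\mapsto\mathbf 1[Q_j(g(x))\ge v]$ on $\mathcal X\times V_j$, for $g\in\mathcal G$, have VC dimension at most $d$. Apply their $k$-decoder to samples supported on $A\times V_j$. At each $x$, output the largest $v$ predicted to have label $1$, or $0$ if there is none.

This gives functions $F_j(\bar a,\mu)\colon\mathcal X\to V_j$. They are indexed by $\bar a\in\mathcal X^k$ and by a message $\mu$ from a set $M_j$ with
$$|M_j|\le\big(4(2^j+1)\big)^k\le2^{4kj}.$$
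For the given $A$ and $g$, there are $\bar a_j\in A^k$ and $\mu_j\in M_j$ such that $F_j(\bar a_j,\mu_j)=Q_j\circ g$ on $A$.

**Signatures.** The *level-$j$ signature* of $x$ relative to $\bar a$ lists the values $F_i(\bar a,\mu)(x)$ for all $i\le j$ and $\mu\in M_i$. It lies in a fixed finite set $\Omega_j$ with
$$\log_2|\Omega_j|\le2j^2\,2^{4kj}\le2^{6kj}.$$
Let $\Pi(\bar a,j)$ be the partition of $A$ by these signatures, and let $\Pi(\bar a,0)=\{A\}$. The partitions become finer as $j$ grows.

Call $j$ a *jump* of $\bar a$ if $\Pi(\bar a,j)\ne\Pi(\bar a,j-1)$. A jump is described by $\bar a$ and two points of $A$ whose signatures first differ at that level.

Every $\Pi(\bar a,j)$ is either trivial or equal to the partition at a jump. Each of its cells is therefore described, on $A$, by a flag or by that jump and one member of the cell. This uses at most $k+3$ points, however large $j$ is.

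**Sending bits through points.** Let $N_j=\lceil2^{j/2}\rceil$. We claim that there is a map
$$H_j\colon\Omega_j^{30k}\to[2^{7kj}]$$
that is onto when restricted to $B^{30k}$, for every $B\subseteq\Omega_j$ with $|B|=N_j$.

Choose $H_j$ uniformly at random, and write $N=N_j\ge2$ and $M=2^{7kj}\le N^{14k}$. The claim fails with probability at most $|\Omega_j|^NM\exp(-N^{30k}/M)$. This is below $1$, because
$$M\big(N\ln|\Omega_j|+\ln M\big)\le N^{14k}\big(N^{12k+1}+N^{14k}\big)<N^{30k}.$$
Fix such maps as part of the decoder. They depend on neither $A$ nor $g$.

**Describing the leading digits.** Call a level $j\ge6$ *rich* if $|\Pi(\bar a,j)|\ge2^{j/2}$ for some $\bar a\in A^k$. Since $A$ is finite, only finitely many levels are rich. Let $L$ be the largest one, or let $L=5$ if there is none. We show that $F=F_L(\bar a_L,\mu_L)$ has a description of size $O(k)$.

If $L=5$, transmit $\bar a_L$ and $\mu_L$ directly. Otherwise, let $\bar a$ witness that $L$ is rich, and let $j\le L$ be the jump with $\Pi(\bar a,j)=\Pi(\bar a,L)$. Transmit $\bar a$ and describe $j$.

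Relative to $\bar a$, the set $A$ has at least $N_L\ge N_j$ distinct signatures at level $j$, and likewise at level $L$. In particular, $2^{L/2}\le|\Omega_j|$, so $L\le2^{7kj}$. Transmit $30k$ points of $A$ whose level-$j$ signatures are mapped to $L$ by $H_j$. The decoder now knows $L$. Transmit $30k$ more points whose level-$L$ signatures are mapped by $H_L$ to the index of $\mu_L$. Finally, transmit $\bar a_L$.

**Reproducing the remaining digits in expectation.** Let $j>L$. On $A$, the digit $\beta_j(g(x))$ is determined by $F_j(\bar a_j,\mu_j)(x)$, which is a coordinate of the signature relative to $\bar a_j$. So $\{x\in A:\beta_j(g(x))=1\}$ is the union of a family $\mathcal C_j$ of cells of $\Pi(\bar a_j,j)$. Since $j$ is not rich, $|\mathcal C_j|<2^{j/2}$. Hence
$$\sum_{j>L}2^{1-j}|\mathcal C_j|\le\sum_{j\ge6}2^{1-j/2}<1.$$

For each $j>L$ and $C\in\mathcal C_j$, let
$$\mathbf g=F+\tfrac12\,s(F)\,\mathbf 1_C\qquad\text{with probability }2^{1-j},$$
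where $C$ is extended to $\mathcal X$ by its description. With the remaining probability, let $\mathbf g=F$.

Every realization takes values in $[0,1]$ and has a description of size $O(k)$. By (5), $\mathbb E[\mathbf g(x)]=g(x)$ for all $x\in A$. ∎
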